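# When a Gradient Penalty Makes the Critic Ignore the Action: Sharp Thresholds under a Deterministic Exploration Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

When offline Reinforcement Learning (RL) data comes from a deterministic policy, a critic can fit it while ignoring its action input. A gradient penalty has been proposed as a safeguard. We show that this penalty can cause the failure it is meant to prevent. We study near-optimal ReLU critics of fixed depth $L$ and growing width $m$, given infinite data, with $d$ state and $k$ action dimensions. If the policy's Lipschitz constant is below $d/k$, every fixed positive penalty weight drives the action gradient at the logged actions to zero. On smooth contextual bandits, so does every weight $\beta_m\gg m^{-4L}$. Neither $d/k$ nor $m^{-4L}$ can be improved, for any dimensions or depth. Under additional analyticity and curvature conditions, we also find the limiting gradient for $\beta_m\ll m^{-4L}$. For a quadratic reward logged by a sine wave, it has the wrong sign at almost every state. On one arc of that wave, no penalty weights and Lipschitz constraints give a consistent critic.

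## 1 Introduction

Many deployed systems act deterministically, so their logs contain one action per state. Actor-critic methods still need the derivative of the critic with respect to the action (Silver et al., 2014). This derivative must then come from the architecture or from a regularizer.

The paper *Critic Identifiability in Offline Reinforcement Learning with a Deterministic Exploration Policy*, which we call [CI], observes that a critic may contain a copy of the policy and disregard its action input. It reports that ReLU critics avoid this in experiments. It also bounds the gradient error of band-limited Lipschitz critics when the policy covers the state-action space. On this basis, it offers a gradient penalty as protection against the copy.

We ask how far that guarantee extends to the critics actually used, namely finite ReLU networks trained with this penalty. The answer depends on a competition between the penalty and the network's own approximation error.

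**Contributions** Our limit theorems concern near-global minimizers of the population objective and their gradients at the logged actions. First, for policies with Lipschitz constant below $d/k$, we show that a fixed penalty removes the action gradient for arbitrary bounded regression targets. Second, for smooth bandits and any smooth policy, we characterize the limiting policy gradient when $m^{-4L}\ll\beta_m\ll1$. Third, we show that $m^{-4L}$ is the sharp threshold. Below it, for three families of analytic problems, the curvature of the policy governs the gradient. Lastly, we give a bandit on which no tuning succeeds.

## 2 Background

**Data** States lie in a closed cube $\mathcal S\subset\mathbb R^d$ and have a continuous positive density $p$. The exploration policy $\pi:\mathcal S\to\mathbb R^k$ is Lipschitz, with Jacobian $D\pi$. We write $x(s)=(s,\pi(s))$. Vector norms $|\cdot|$ are Euclidean and matrix norms $\|\cdot\|$ are operator norms.

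From Section 5 onward, we consider a contextual bandit with reward $Q$ and set $V=Q\circ x$. There, $Q$ and $\pi$ are smooth, meaning $C^\infty$ on a neighborhood of their domains. Analyticity is also understood on a neighborhood.

**Critics** Let $\mathcal N_m$ be the ReLU networks with $L\ge1$ hidden layers of at most $m$ units, an affine output and unrestricted weights. For a critic $\hat Q$, write

$$F(s)=\hat Q(x(s)),\qquad u(s)=\nabla_s\hat Q(x(s)),\qquad v(s)=\nabla_a\hat Q(x(s)).$$

Gradients are those of backpropagation, with derivative $0$ at the ReLU kink. They are ordinary gradients outside finitely many hyperplanes. Every Lipschitz $g$ satisfies $\nabla g_+=1_{g>0}\nabla g$ almost everywhere, so induction over layers gives

$$\nabla F=u+D\pi^\top v\quad\text{almost everywhere.}\tag{1}$$

The policy gradient at $\pi$, in a continuous direction $\psi:\mathcal S\to\mathbb R^k$, is estimated by $\mathbb E[v\cdot\psi]$.

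**Penalized Objective** We evaluate the penalty of [CI, Section 8] at the logged pairs, like the rest of the critic loss. With infinite data, the objective is

$$\mathcal L_m(\hat Q)=\underbrace{\mathbb E(F-V)^2}_{\mathrm{MSE}(\hat Q)}+\beta_m\underbrace{\mathbb E\left[\frac{|u|}{d}+\frac{|v|}{k}\right]}_{\mathrm{Pen}(\hat Q)}.\tag{2}$$

We call a sequence $\hat Q_m\in\mathcal N_m$ *trained* if it minimizes (2) to within $o(m^{-4L})$, and we write $F_m,u_m,v_m$ accordingly. Limits are taken as $m\to\infty$. All statements also hold along subsequences of widths.

## 3 Related Work

To our knowledge, neither threshold, nor the limits of trained critics under (2), has been determined before.

**Gradient Penalties** Kostrikov et al. (2021), Zhang et al. (2021) and Gao et al. (2022) penalize action gradients to restrain an offline actor or critic. The penalty in (2) also charges for state gradients, which makes the two inputs compete. It is a group lasso (Yuan & Lin, 2006), and our test for a zero gradient is the usual group lasso optimality condition. For critics that depend only on the state, (2) is the denoising objective of Rudin et al. (1992).

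**Coverage** Huang et al. (2026) obtain action-gradient rates for regularized neural critics under a coverage assumption. Without overlap, Khan et al. (2023) give sharp Lipschitz bounds on policy values. We ask which of the gradients compatible with the data a particular learner selects.

**Regression on Manifolds** He et al. (2022) study normal derivatives of networks trained on a linear subspace. The closest work to Section 6 is by Liu et al. (2023). They compute the curvature bias of a single affine fit on a shrinking patch, and the planar formula $V''/\pi''$ below is theirs. They suggest that optimal ReLU networks behave like collections of such fits. We prove a limit theorem for the networks themselves, whose linear regions are learned and share parameters.

**Approximation at Fixed Depth** Counting linear pieces to bound errors from below goes back to Telgarsky (2016), Yarotsky (2017) and Safran & Shamir (2017). Our constructions borrow sawtooth and staircase functions from Yarotsky (2017) and Lu et al. (2021). The new ingredient is using the action input to beat the order $m^{-2L}$, at which these networks saturate on flat domains.

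## 4 The Penalty Rewards Copying the Policy

The action-blind critic in [CI, Figure 2b] is $(s,a)\mapsto F(s)$. It agrees with $\hat Q$ on the data, so only the penalty separates the two. Equation (1) and the triangle inequality give the following comparison.

**Lemma 1.** *If $\pi$ is $\rho$-Lipschitz, then almost everywhere*

$$\frac{|u|}{d}+\frac{|v|}{k}\ \ge\ \frac{|\nabla F|}{d}+\left(\frac1k-\frac\rho d\right)|v|.$$

For $\rho<d/k$, the penalty therefore prefers the copy. The copy need not belong to $\mathcal N_m$, but the preference survives as the width grows.

**Theorem 1.** *Let $\pi$ be $\rho$-Lipschitz with $\rho<d/k$, and let $\inf_m\beta_m>0$. Replace $V$ in (2) by any uniformly bounded random targets $y_m$, jointly distributed with the state. Then trained critics satisfy $\mathbb E|v_m|\to0$.*

The remaining proofs are in Appendix A. The targets may depend on $m$. Thus Theorem 1 covers a temporal-difference regression with a frozen, bounded target, in any MDP whose logged states have a density as above.

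The ratio $d/k$ is $11/3$ for Hopper and $17/6$ for Walker and HalfCheetah. We make no claim about the slopes of the policies used on those benchmarks in [CI].

## 5 Critic Identifiability with a Vanishing Penalty

One might hope to remove the bias by decreasing $\beta_m$. How far it must decrease depends on the approximation error, which we bound first.

**Lemma 2.** *Fix a cube $K$ and a depth $L$. There are $n$ and $C$ with the following property. If the derivatives of $f$ of orders $0$ to $n$ are bounded by $A$ on the concentric cube of triple side, then some $g\in\mathcal N_m$ satisfies $|g-f|\le CAm^{-2L}$ on $K$, and $g-f$ is $CA/m$-Lipschitz on $K$.*

By (1), a critic that matches $V$ and has action gradient $w$ at $s$ pays

$$\varphi_s(w)=\frac{|\nabla V(s)-D\pi(s)^\top w|}{d}+\frac{|w|}{k}.$$

**Theorem 2.** *Let $Q$ and $\pi$ be smooth, $\beta_m\to0$ and $\beta_mm^{4L}\to\infty$. Every subsequence of trained critics has a further subsequence along which*

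$$\mathbb E[v_m\cdot\psi]\to\mathbb E[\bar v\cdot\psi]\quad\text{for all continuous }\psi,$$

*where $\bar v(s)$ minimizes $\varphi_s$ for almost every $s$. If $0$ is the only minimizer for almost every $s$, then $\mathbb E|v_m|\to0$.*

The next corollary describes these limits. Derivatives of $Q$ are evaluated at $x(s)$.

**Corollary 1.** *Let $w$ minimize $\varphi_s$.*

1. *If $\nabla V=0$ or $|D\pi\,\nabla V|<\frac dk|\nabla V|$, then $w=0$. If $|D\pi\,\nabla V|>\frac dk|\nabla V|$, then $w\ne0$.*
2. *If $k\le d$ and the smallest singular value $\sigma$ of $D\pi$ exceeds $d/k$, then $|w-\nabla_aQ|\le2|\nabla_sQ|/(\sigma-d/k)$.*
3. *The vector $w$ lies in the range of $D\pi$. Hence, if $k>d$, then for every smooth policy one of the rewards $Q=a_i$ has $\mathbb E|\bar v-\nabla_aQ|^2\ge1-d/k$ for every limit $\bar v$.*

Part 2 shows that steep policies give accurate policy gradients without any band limit. Part 3 shows that when $k>d$, no amount of coverage makes the penalized critic accurate for all rewards. For policies that are not steep, we obtain the following.

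**Corollary 2.** *Let $\pi$ be smooth and $\beta_mm^{4L}\to\infty$. If $\max\|D\pi\|<d/k$, then trained critics satisfy $\mathbb E|v_m|\to0$ for every smooth reward. If $\max\|D\pi\|>d/k$ and $\beta_m\to0$, there is a linear reward, independent of the action, for which $\liminf\mathbb E|v_m|>0$.*

The constant $d/k$ is therefore sharp. Above it, the critic can report an action effect that does not exist.

## 6 Critic Identifiability below the Threshold

Within one linear region, a ReLU critic can bend along the data only by using the curvature of the policy. Its restriction has Hessian $\sum_iv_i\nabla^2\pi_i$. This leads to the equation

$$\sum_{i=1}^kw_i\,\nabla^2\pi_i(s)=\nabla^2V(s).\tag{3}$$

We first show that a sufficiently accurate critic must solve it.

**Lemma 3.** *Let $\pi$ be analytic and $Q$ smooth. If $\hat Q_m\in\mathcal N_m$ and $\mathrm{MSE}(\hat Q_m)=o(m^{-4L})$, then*

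$$\frac{\big\|\nabla^2V-\sum_iv_{m,i}\nabla^2\pi_i\big\|}{1+|v_m|}\to0\quad\text{in measure.}\tag{4}$$

Next, we give conditions under which this accuracy is attainable at a negligible cost in penalty.

**Lemma 4.** *Let $\pi$ be analytic, $Q$ smooth and $\beta_mm^{4L}\to0$. Then $\inf_{\mathcal N_m}\mathcal L_m=o(m^{-4L})$ in each of these cases:*

- *(a) $Q$ is affine;*
- *(b) $d=1$ and $\pi$ is not affine;*
- *(c) $L\ge2$ and (3) has a smooth solution $w(s)$.*

At depth $L\ge2$, case (c) covers every smooth reward when the $\nabla^2\pi_i$ span the symmetric matrices at every state. It also covers decoupled problems, with $d=k$, $\pi_i=\pi_i(s_i)$, $\pi_i''\neq0$ everywhere and $Q=\sum_iq_i(s_i,a_i)$.

**Theorem 3.** *Under the assumptions of Lemma 4, in any of its three cases, trained critics satisfy (4). If the matrices $\nabla^2\pi_i$ are also linearly independent almost everywhere, then $v_m$ converges in measure to the unique solution of (3).*

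This includes unregularized training. For $d=k=1$, the limit is $V''/\pi''$. By the chain rule,

$$\nabla^2V=Dx^\top\,\nabla^2Q\,Dx+\sum_i\partial_{a_i}Q\,\nabla^2\pi_i.\tag{5}$$

So the true gradient solves (3) exactly where $Dx^\top\nabla^2Q\,Dx=0$. This holds everywhere for an affine reward and nowhere for a reward with a negative definite Hessian.

**Corollary 3.** *Let $Q$ be affine. Let $\pi$ be analytic, with $\max\|D\pi\|<d/k$ and Hessians that are linearly independent almost everywhere. Then, in measure, trained critics satisfy*

$$v_m\to\begin{cases}\nabla_aQ&\text{if }\beta_mm^{4L}\to0,\\0&\text{if }\beta_mm^{4L}\to\infty.\end{cases}$$

*Moreover, for every $d,k,L$ there is a smooth problem with $\max\|D\pi\|<d/k$ on which $v_m\not\to0$ in measure whenever $\beta_mm^{4L}\to0$.*

On the problems in the first statement, the unregularized critic learns the true gradient and the penalty destroys it. With two hidden layers, any weight much larger than $m^{-8}$ is enough.

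## 7 A Contextual Bandit on Which No Tuning Works

The experiments of [CI] include a quadratic reward logged by a sine wave. Consider the following problem of that kind, with states uniform on any interval:

$$\pi(s)=\sin s,\qquad Q(s,a)=-(s-3)^2-a^2.$$

The data determine $Q$ among all quadratics, because $1,s,s^2,\sin s,s\sin s,\sin^2s$ are linearly independent. However, $|\pi'|<1$ almost everywhere and $V''=-4\cos^2s$. Theorems 2 and 3 give the following, at every depth.

| | Action gradient at $x(s)$ |
|:--|:--:|
| Ground truth | $-2\sin s$ |
| Limit for $m^{-4L}\ll\beta_m\ll1$ | $0$ |
| Limit for $\beta_m\ll m^{-4L}$ | $4\cos^2s/\sin s$ |

The last row has the wrong sign at almost every state. On a shorter interval, we can also rule out intermediate weights and hard Lipschitz constraints.

**Proposition 1.** *Take $\mathcal S=[1,3/2]$ in this problem. Choose any $\beta_m\ge0$ and $\Lambda_m\in[0,\infty]$. Let $\hat Q_m$ minimize (2), to within $o(m^{-4L})$, over the $\Lambda_m$-Lipschitz members of $\mathcal N_m$. Then it is impossible that both $\mathrm{MSE}(\hat Q_m)\to0$ and $v_m\to\partial_aQ$ in measure.*

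The proof constructs critics with the wrong sign that eventually beat every consistent sequence in error, penalty and Lipschitz constant simultaneously.

## 8 Conclusion

For smooth bandits logged by a policy with slope below $d/k$, the penalty of [CI] removes the action gradient once $\beta_m\gg m^{-4L}$, and both thresholds are sharp. Dropping the penalty is not a general remedy, since least squares can then select a gradient of the wrong sign.

These results do not contradict the band-limited guarantee of [CI] or its finite-sample experiments. We do not claim that Adam reaches near-global minimizers. Two cases remain open: the general limit when $\beta_m\asymp m^{-4L}$, and the limit below the threshold outside the cases of Lemma 4.

**Broader Impact Statement**

This work is theoretical. It cautions that a small critic loss on deterministic logs, even on held-out states, does not certify the policy gradient.

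## References

- [CI] *Critic Identifiability in Offline Reinforcement Learning with a Deterministic Exploration Policy.*
- Gao et al. (2022). Robust offline reinforcement learning with gradient penalty and constraint relaxation. arXiv:2210.10469.
- He, Tsai & Ward (2022). Side effects of learning from low-dimensional data embedded in a Euclidean space. arXiv:2203.00614.
- Huang, Kang, Shu & Ying (2026). Neural actor–critic learning with minimax critics and reflected Langevin sampling. arXiv:2611.03352.
- Khan, Saveski & Ugander (2023). Off-policy evaluation beyond overlap: partial identification through smoothness. arXiv:2305.11812.
- Kostrikov et al. (2021). Offline reinforcement learning with Fisher divergence critic regularization. arXiv:2103.08050.
- Liu, He & Tsai (2023). Linear regression on manifold structured data: the impact of extrinsic geometry on solutions. arXiv:2307.02478.
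- Lu, Shen, Yang & Zhang (2021). Deep network approximation for smooth functions. *SIAM J. Math. Anal.*
- Rudin, Osher & Fatemi (1992). Nonlinear total variation based noise removal algorithms. *Physica D.*
- Safran & Shamir (2017). Depth-width tradeoffs in approximating natural functions with neural networks. *ICML.*
- Silver et al. (2014). Deterministic policy gradient algorithms. *ICML.*
- Telgarsky (2016). Benefits of depth in neural networks. *COLT.*
- Yarotsky (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks.*
- Yuan & Lin (2006). Model selection and estimation in regression with grouped variables. *JRSS B.*
- Zhang et al. (2021). BRAC+: Improved behavior regularized actor critic for offline reinforcement learning. arXiv:2110.00894.

## A Proofs

Constants do not depend on $m$. In constructions we rescale cubes to unit cubes, which changes only constants. Networks are summed by placing them side by side. A bounded signal $z$ is carried through a layer as $(z+C)_+-C$.

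### A.1 Proof of Lemma 2

We start with a univariate tool, which is also used for Lemma 4.

**Lemma 5.** *Fix $L\ge1$ and $n\ge2$. Let $e:[0,1]\to\mathbb R$ vanish at the knots $j/b$, where $b\ge1$ is an integer. Suppose each $e_j(t)=e((j+t)/b)$ is $C^n$ on $[0,1]$, with*

$$|e_j^{(i)}|\le\varepsilon_j\quad(2\le i<n),\qquad|e_j^{(n)}|\le\varepsilon_jb^{-2(L-1)}.$$

*Then some network $g$ of depth $L$ and width at most $Cb$ vanishes at the knots, is $Cb\max_j\varepsilon_j$-Lipschitz on $\mathbb R$, and satisfies $|g-e|\le C\varepsilon_jb^{-2(L-1)}$ on the $j$th interval. Here $C=C(L,n)$.*

*Proof.* The statement at depth $L$ has the following consequence.

**(U)** If $f$ has derivatives up to order $2L$ bounded by $A$ on $[0,1]$, then a network of depth $L$ and width $Cb$ agrees with $f$ at $0$ and $1$, has error at most $CAb^{-2L}$, and has derivative error at most $CA/b$.

To obtain (U), subtract the piecewise linear interpolant of $f$ and apply the lemma with $n=2L$ and $\varepsilon_j=Ab^{-2}$.

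We now use induction on $L$. For $L=1$ take $g=0$, since $|e_j''|\le\varepsilon_j$ implies $|e_j|\le\varepsilon_j$. For $L>1$, let $g_i$ be the approximant of $t^i-t$ given by (U) at depth $L-1$. Taylor's formula and $e_j(0)=e_j(1)=0$ give

$$e_j(t)=\sum_{2\le i<n}c_{ji}(t^i-t)+O\big(\varepsilon_jb^{-2(L-1)}\big),\qquad|c_{ji}|\le\varepsilon_j.$$

The function $e_j(1-t)$ has an expansion of the same form.

Consider the even intervals. Let $t(s)$ be continuous, constant on odd intervals, and linear on even intervals, where it runs alternately from $0$ to $1$ and from $1$ to $0$. On each even interval, let $c_i^\pm(s)$ be the positive and negative parts of the coefficient in the expansion with the matching orientation. Interpolate them linearly between even intervals. Extend all these functions by constants beyond the first and last even intervals.

On every interval, one factor of $c_i^\pm t$ is constant. So one layer of $b+1$ units computes all the functions $c_i^\pm$ and $c_i^\pm t$. For $c\ge0$, a network computes $c\,g_i(t)$ from $(c,ct)$: feed $ct$ to $g_i$ and multiply each bias by $c$. Hence

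$$\sum_i\big(c_i^+(s)-c_i^-(s)\big)\,g_i(t(s))$$

has depth $L$ and width $Cb$. It has the required error on even intervals. It vanishes on odd intervals and at the knots, because $g_i(0)=g_i(1)=0$. The product rule gives the Lipschitz bound. Adding the same construction for the odd intervals completes the proof. ∎

To prove Lemma 2, let $K=[0,1]^r$. Multiply $f$ by a smooth cutoff that equals $1$ on $K$ and is supported in $(-1,2)^r$. Its Fourier series gives, on $K$,

$$f(y)=\sum_{\omega\in\mathbb Z^r}\mathrm{Re}\big(c_\omega e^{i\omega\cdot y}\big),\qquad|c_\omega|\le CA\langle\omega\rangle^{-n},\qquad\langle\omega\rangle=1+|\omega|.$$

Approximate each term, as a function of $\omega\cdot y$, using (U) with $b_\omega=\lfloor cm\langle\omega\rangle^{-r-1}\rfloor$. Drop the terms with $b_\omega=0$. For small $c$, the total width is at most $m$.

Whether kept or dropped, a term contributes at most $C|c_\omega|\langle\omega\rangle^{2L}(1+b_\omega)^{-2L}$ to the error, and at most $C|c_\omega|\langle\omega\rangle^{2L}(1+b_\omega)^{-1}$ to its Lipschitz constant. Summing, with $n>2L(r+2)+r$, gives both bounds. ∎

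### A.2 Proof of Theorem 1

Comparison with the zero critic bounds $\mathbb EF_m^2$ and $\beta_m\mathrm{Pen}(\hat Q_m)$. This settles any subsequence with $\beta_m\to\infty$, so we may assume that $\beta_m$ is bounded. By Lemma 1, $\mathbb E|\nabla F_m|$ is bounded and

$$\mathcal L_m(\hat Q_m)\ge T_m(F_m)+\beta_m\Big(\frac1k-\frac\rho d\Big)\mathbb E|v_m|,\tag{6}$$

where $T_m(F)=\mathbb E(F-y_m)^2+\beta_m\mathbb E|\nabla F|/d$.

Extend $F_m$ and $p$ periodically by reflection in the faces of $\mathcal S$. Let $G_m$ be the convolution of $F_m$ with a radial mollifier of radius $\delta$. Jensen's inequality and the uniform continuity of $\log p$ give

$$\mathbb EG_m^2\le(1+\theta_\delta)\mathbb EF_m^2,\qquad\mathbb E|\nabla G_m|\le(1+\theta_\delta)\mathbb E|\nabla F_m|,$$

where $\theta_\delta\to0$ as $\delta\to0$. Also, $\mathbb E|G_m-F_m|\le C\delta\,\mathbb E|\nabla F_m|$. Expanding the square and using the bound on $y_m$, we get

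$$T_m(G_m)\le T_m(F_m)+C(\theta_\delta+\delta).$$

For fixed $\delta$, each derivative of $G_m$ is bounded uniformly in $m$. Lemma 2 therefore supplies a network depending only on $s$ whose objective is $T_m(G_m)+o(1)$. Near-optimality and (6) yield $\limsup\mathbb E|v_m|\le C(\theta_\delta+\delta)$. Let $\delta\to0$. ∎

### A.3 Proofs of Theorem 2 and Corollaries 1 and 2

**Theorem 2** Put $P^*=\mathbb E\min_w\varphi_s(w)$. The function $\varphi_s(w)$ is continuous in $(s,w)$ and convex in $w$, and its minimizers are uniformly bounded. Blending minimizers with a fine partition of unity thus gives, for any $\delta>0$, a smooth field $w$ with $\mathbb E\varphi_s(w(s))\le P^*+\delta$.

The function $V(s)+w(s)\cdot(a-\pi(s))$ equals $V$ on the data, where its gradient is $(\nabla V-D\pi^\top w,w)$. Extend it smoothly and apply Lemma 2 on a cube containing the data in its interior. By Fubini's theorem, an arbitrarily small generic translation of the network keeps almost every $x(s)$ off its exceptional hyperplanes. Therefore

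$$\inf\mathcal L_m\le C_\delta m^{-4L}+\beta_m\big(P^*+\delta+o(1)\big).$$

It follows that $F_m\to V$ in $L^2$ and $\limsup\mathrm{Pen}(\hat Q_m)\le P^*$.

Pass to a subsequence along which $u_m\,ds$ and $v_m\,ds$ converge weak-* to vector measures $U$ and $W$ on $\mathcal S$. By (1), $U+D\pi^\top W=\nabla V\,ds$ in the interior. So the densities $\bar u,\bar v$ of their absolutely continuous parts satisfy $\bar u+D\pi^\top\bar v=\nabla V$. Lower semicontinuity of total variation gives

$$P^*\le\mathbb E\varphi_s(\bar v(s))\le\frac1d\int p\,d|U|+\frac1k\int p\,d|W|\le P^*.$$

Hence the singular parts vanish, and $\bar v(s)$ minimizes $\varphi_s$ almost everywhere. Testing against $p\psi$ gives the stated convergence. If $\bar v=0$, then $\liminf\mathbb E|u_m|/d\ge P^*$, which forces $\mathbb E|v_m|\to0$. ∎

**Corollary 1** The case $\nabla V=0$ is immediate. Otherwise let $z=\nabla V/|\nabla V|$. Then

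$$\varphi_s(w)\ge\varphi_s(0)-\frac{(D\pi\,z)\cdot w}{d}+\frac{|w|}{k},$$

with equality up to $O(|w|^2)$ near $0$. This proves part 1.

For part 2, let $\Delta=w-\nabla_aQ$. Since $\nabla V=\nabla_sQ+D\pi^\top\nabla_aQ$,

$$0\ge d\big(\varphi_s(w)-\varphi_s(\nabla_aQ)\big)\ge(\sigma-d/k)|\Delta|-2|\nabla_sQ|.$$

For part 3, projecting $w$ onto the range of $D\pi$ preserves $D\pi^\top w$, and shortens $w$ unless it is already in that range. The squared distances of the $k$ coordinate vectors from the range sum to at least $k-d$. Take expectations and choose the largest summand. ∎

**Corollary 2** Every subsequence has a further subsequence on which $\beta_m$ either tends to zero or stays away from zero. Theorem 2 with Corollary 1 handles the first case, and Theorem 1 handles the second.

For the converse, choose $s_0$ and a unit vector $z$ with $|D\pi(s_0)z|>d/k$, and set $Q=z\cdot s$. By Corollary 1, every limit $\bar v$ is nonzero almost everywhere near $s_0$. So no subsequence has $\mathbb E|v_m|\to0$. ∎

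### A.4 Proof of Lemma 3

A symmetric matrix is determined by its quadratic form in finitely many directions. It therefore suffices to treat the second derivative along one unit vector $\xi$, which we denote by two primes. Given any subsequence, Fubini's theorem provides a further subsequence such that

$$\int_I(F_m-V)^2=o(m^{-4L})$$

on almost every maximal segment $I\subset\mathcal S$ parallel to $\xi$. Fix such a segment.

**Counting pieces** The affine functions of $x(s)$, restricted to $I$, form a finite-dimensional space of analytic functions. Its nonzero members have at most $Z=Z(I)$ zeros. Indeed, for each member of unit norm, finitely many intervals cover $I$ on each of which some derivative stays away from zero. The same intervals work for nearby members. Rolle's theorem and compactness of the unit sphere give $Z$.

By induction over layers, $I$ splits, apart from finitely many points, into at most $(Zm+1)^L$ intervals on which every preactivation has constant sign or vanishes identically. On each of these, $v_m$ is constant and $F_m''=v_m\cdot\pi''$.

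**Bounding the bad pieces** Fix $\kappa>0$. Add a fixed number of division points so that $V''$ and $\pi''$ oscillate by at most $\kappa/2$ on each interval. Call an interval bad if it contains a point where

$$|V''-v_m\cdot\pi''|>\kappa(1+|v_m|).$$

On a bad interval, $e=V-F_m$ satisfies $|e''|\ge\kappa/2$ throughout. Parametrize the interval by $[0,l]$ and integrate $e''$ twice by parts against $t^2(l-t)^2$. The Cauchy–Schwarz inequality gives $\int_0^le^2\ge c\kappa^2l^5$.

There are $O(m^L)$ intervals. By Hölder's inequality, the total length $\lambda_m$ of the bad ones satisfies

$$\lambda_m^5\le C_{I,\kappa}\,m^{4L}\int_Ie^2\to0.$$

Dominated convergence over the segments gives convergence in measure along the chosen subsequence. The original subsequence was arbitrary, so (4) follows. ∎

### A.5 Proof of Lemma 4

**Case (a)** A network that equals $Q$ near the data has objective $O(\beta_m)$.

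**Case (b)** Fix any smooth field $w$ and put $R=V''-w\cdot\pi''$. Let $s_j=j/b$. Let $\ell_j(s,a)$ be the affine function with action gradient $w(s_j)$ that takes the values $V(s_j)$ and $V(s_{j+1})$ at $x(s_j)$ and $x(s_{j+1})$. Its state derivative is

$$V'(s_j)-w(s_j)\cdot\pi'(s_j)+O(1/b).$$

The difference $\Delta_j=\ell_j-\ell_{j-1}$ vanishes at $x(s_j)$ and has gradient $O(1/b)$. Thus $|\Delta_j(x(s))|\le M|s-s_j|$ with $M=C_w/b$. Consequently, the one-layer network

$$\ell_0+\sum_{j=1}^{b-1}\Big[\big(M(s-s_j)+\Delta_j\big)_+-\big(M(s-s_j)\big)_+\Big]\tag{7}$$

equals $\ell_j$ on the $j$th arc of the data. Its gradient is bounded uniformly in $b$.

The residual $e$ of this network vanishes at the knots. Its rescaled pieces satisfy $|e_j''|\le b^{-2}(|R(s_j)|+C_w/b)$, and $|e_j^{(i)}|\le C_wb^{-i}$ for $3\le i\le2L+1$. Apply Lemma 5 with

$$n=2L+1,\qquad\varepsilon_j=b^{-2}\big(|R(s_j)|+C_w/b\big),$$

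and add the resulting network to (7). The sum has width at most $Cb$ and bounded penalty. Its error on the $j$th arc is at most

$$Cb^{-2L}\big(|R(s_j)|+C_w/b\big),\tag{8}$$

where $C$ does not depend on $w$. Taking $b=\lfloor m/C\rfloor$ and using $\beta_mm^{4L}\to0$, we obtain

$$\limsup_m\,m^{4L}\inf\mathcal L_m\le C'\int R^2,$$

with $C'$ independent of $w$.

Now choose $w=V''\pi''/(|\pi''|^2+\delta)$, so that $R=\delta V''/(|\pi''|^2+\delta)$. The analytic function $\pi''$ has finitely many zeros. Hence $\int R^2\to0$ as $\delta\to0$.

**Case (c)** Extend $V$, $\pi$ and $w$ smoothly to $\mathbb R^d$. For $\tau\in\mathcal S$, define the affine function

$$A_\tau(s,a)=V(\tau)+\big(\nabla V-D\pi^\top w\big)(\tau)\cdot(s-\tau)+w(\tau)\cdot(a-\pi(\tau)).$$

By (3), $V-A_\tau\circ x$ vanishes at $\tau$ together with its first and second derivatives. For $h=1/b$ and $s=\tau+ht$, Taylor's formula with integral remainder gives

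$$V(s)=A_\tau(x(s))+h^3R_h(\tau,t).\tag{9}$$

Each derivative of $R_h$ is bounded on bounded sets, uniformly in $h$.

*First layer.* Carry the input and compute a staircase $\tau_i(s_i)$ for each coordinate. It equals $jh$ on $[jh,(j+1-\theta)h]$ and rises linearly to $(j+1)h$ on the remaining ramp, where $\theta=m^{-4L-1}$. Set $t=(s-\tau)/h\in[0,1]^d$. This takes $O(b)$ units. The ramps have total measure at most $d\theta$, and

$$\int\|D\tau\|\le C,\qquad\int\|Dt\|\le Cb.$$

*The remainder.* Approximate $R_h$ by Lemma 2, using the other $L-1$ layers and width $\lfloor m/2\rfloor$. After multiplication by $h^3$, this part has error $O(h^3m^{-2(L-1)})$. Its values and its penalty are bounded.

*The affine term.* Write $A_\tau(x)=\ell(\tau)\cdot(1,x)$. Expand the smooth vector function $\ell$ as in A.1:

$$\ell(\tau)=\sum_{\omega\in\mathbb Z^d}\ell_\omega(\omega\cdot\tau),\qquad\ell_\omega(y)=\mathrm{Re}(c_\omega e^{iy}).$$

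Keep the terms with $|\omega|\le\Omega=m^{1/(10(d+1))}$. The coefficients decay faster than any power, so the discarded tail is $O(m^{-2L-1})$.

Off the ramps, $\omega\cdot\tau/h$ is an integer in $[-b|\omega|_1,b|\omega|_1]$. Telescoping over this range writes $\ell_\omega(\omega\cdot\tau)\cdot(1,x)$ as an affine function of $x$ plus $\sum_j1_{y_j>0}\,z_j$, where

$$y_j=\omega\cdot\tau/h-j+\tfrac12,\qquad z_j=\big(\ell_\omega(jh)-\ell_\omega((j-1)h)\big)\cdot(1,x).$$

On the data, $|z_j|$ and $|\nabla z_j|$ are at most $C_0|c_\omega|h$. Put $M=4C_0|c_\omega|h$, and compute each summand in the second layer as

$$(My_j+z_j)_+-(My_j)_+.$$

This is exact off the ramps, because there $|y_j|\ge\frac12$. Everywhere on the data, its absolute value is at most $|z_j|$, and its gradient has norm at most $|\nabla z_j|+M|\nabla y_j|1_{|y_j|\le1/4}$.

At each state, the last indicator is nonzero for at most one $j$. So frequency $\omega$ contributes at most $C|c_\omega|\langle\omega\rangle$ to the value and $C|c_\omega|\langle\omega\rangle(1+\|D\tau\|)$ to the gradient. Summing over $\omega$ shows that this part also has bounded values and bounded penalty. It uses $O(b\Omega^{d+1})$ units.

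*Total.* Take $b=\lfloor cm^{9/10}\rfloor$ with $c$ small, so that the whole network lies in $\mathcal N_m$. By (9), its error off the ramps is $O(m^{-2L-7/10})$. On the ramps, its error is bounded. Hence $\mathrm{MSE}=O(m^{-4L-1})$ and $\mathrm{Pen}=O(1)$. ∎

### A.6 Proofs of Theorem 3 and Corollary 3

By Lemma 4, trained critics have $\mathrm{MSE}=o(m^{-4L})$, so Lemma 3 gives (4). In all three cases, (3) has a solution $w$ almost everywhere. Where the Hessians are independent, the numerator in (4) is at least $c(s)|v_m-w|$ for some $c(s)>0$. Thus $|v_m-w|/(1+|v_m|)\to0$ in measure, which implies $v_m\to w$ in measure.

The two limits in Corollary 3 follow from Theorem 3, equation (5) and Corollary 2. For its last statement, take $\pi(s)=(cs_1^2,0,\dots,0)$ with $c>0$ small, and $Q=a_1$. Then (4) says that $|1-v_{m,1}|/(1+|v_m|)\to0$ in measure, which excludes $v_m\to0$. ∎

### A.7 Proof of Proposition 1

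**A competing critic** On the data, $\partial_sQ=2(3-s)\in[3,4]$ and $|\partial_aQ|=2\sin s>1.68$. Put

$$v^\circ=\frac{4\cos^2s}{\sin s},\qquad u^\circ=V'-v^\circ\cos s=2(3-s)-\sin2s-\frac{4\cos^3s}{\sin s}.$$

On $[1,3/2]$ we have $0<\cos s<0.541$ and $\sin s>0.841$. It follows that

$$0<v^\circ<1.4<|\partial_aQ|,\qquad0<u^\circ<\partial_sQ\le4.$$

Use the construction of case (b) with $w=v^\circ$, so that $R=0$. Since $\pi$ is increasing, we may replace (7) by a one-layer network $G(s)+H(a)$ with the same values on the data. Here $G$ has slope $\partial_s\ell_j$ on $[s_j,s_{j+1}]$, and $H$ has slope $\partial_a\ell_j$ on $[\pi(s_j),\pi(s_{j+1})]$. Both are extended by constants. The correction from Lemma 5 is $O(b^{-2})$-Lipschitz.

By (8), we obtain $\tilde Q_m\in\mathcal N_m$ with

$$\mathrm{MSE}(\tilde Q_m)=O(m^{-4L-2}),\qquad\mathrm{Pen}(\tilde Q_m)\to\mathbb E(u^\circ+v^\circ)<\mathrm{Pen}(Q).$$

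Its Lipschitz constant is at most $\sqrt{4^2+1.4^2}+o(1)$, which is eventually below $4.3$.

**Consistent critics lose** Suppose that $F_m\to V$ in $L^2$ and $v_m\to\partial_aQ$ in measure. We draw three consequences.

First, $\Lambda_m\ge4.3$ eventually. Otherwise, along a subsequence, $|(u_m,v_m)|\le4.3$ almost everywhere, because the sine arc meets each line in finitely many points. By (1), $(u_m,v_m)$ then converges weakly to $\nabla Q\circ x$, which must obey the same bound. But $|\nabla Q(x(1))|=\sqrt{16+4\sin^21}>4.33$, so the bound fails near $s=1$.

Second, $\liminf m^{4L}\,\mathrm{MSE}(\hat Q_m)>0$. Otherwise Lemma 3 would force $\partial_aQ$ to solve (3), whereas the only solution is $v^\circ$.

Third, $\liminf\mathrm{Pen}(\hat Q_m)\ge\mathrm{Pen}(Q)$. By (1),

$$|u_m|+|v_m|\ge F_m'+\big(|v_m|-v_m\cos s\big),$$

and the bracket is nonnegative. Pass to a subsequence that attains the lower limit and on which $F_m$ and $v_m$ converge almost everywhere. Integrate between two points where $F_m$ converges, apply Fatou's lemma to the bracket, and let the two points approach the ends of $\mathcal S$. The resulting lower bound is $\mathbb E[V'+|\partial_aQ|-\partial_aQ\cos s]=\mathrm{Pen}(Q)$.

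For large $m$, the critic $\tilde Q_m$ is therefore feasible and has the smaller penalty. Whatever $\beta_m$ is, we get $\mathcal L_m(\hat Q_m)-\mathcal L_m(\tilde Q_m)\ge cm^{-4L}$ for some $c>0$. This contradicts near-optimality. ∎
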